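# The Hierarchical Chinese Postman Problem: small classes give no polynomial-size approximate kernelization scheme unless NP ⊆ coNP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afanasev, van Bevern, and Tsidulko asked whether lossy kernelization carries over from the Rural Postman Problem to the Hierarchical Chinese Postman Problem with $k$ linearly ordered edge classes. We show that it does not, unless NP ⊆ coNP/poly. Under this assumption, for any $\delta>0$ and any factor below an NP-hard gap of metric TSP, there is no approximate compression whose size is $k^{1-\delta}$ times a polynomial in the size of the largest class. The exponent of $k$ is optimal, and every factor above the approximability of metric TSP is attainable. In contrast, a randomized algorithm estimates the optimal *weight* from a compressed instance whose size does not depend on $k$.

## 1. Introduction

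When streets have priorities, as in winter road maintenance, one has to solve the following problem [5].

**Problem 1.1** (Hierarchical Chinese Postman Problem with a linear order, HCPP(l)).

*Input:* An undirected graph $G=(V,E)$, weights $\omega\colon E\to\mathbb N$, and a partition of $E$ into nonempty *classes* $E_1,\dots,E_k$.

*Find:* A minimum-weight closed walk that contains all edges and uses no edge of a class before it has covered all classes of smaller index.

We use three parameters, each maximized over the subgraphs formed by single classes:

- $c$, the number of connected components,
- $b$, the number of odd-degree vertices,
- $\mu$, the number of edges.

Thus $b+c\le 3\mu$.

Afanasev, van Bevern, and Tsidulko [1] transferred two kinds of algorithms from the Rural Postman Problem (RPP) to HCPP(l). They obtained a 5/3-approximation and, for polynomially bounded weights, a randomized $2^c\cdot\mathrm{poly}(n)$-time algorithm. RPP also admits effective lossy data reduction: at a loss of a factor $1+\varepsilon$, it shrinks to $2b+O(c/\varepsilon)$ vertices, where $b$ and $c$ refer to the required edges [2]. The last open question in [1] is whether and how such results transfer as well. We split it into two:

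(a) Can HCPP(l) be shrunk, with small loss, to a size polynomial in $c$, or at least in $b+c$?

(b) If not, how must the size depend on the number $k$ of classes?

**Our contributions.** In Section 3, we answer (a) negatively, assuming NP ⊄ coNP/poly. We exclude $\alpha$-approximate kernels of size $k^{1-\delta}\cdot\mathrm{poly}(\mu)$ for every $\alpha$ below an NP-hard gap of the metric Travelling Salesman Problem (TSP). The bound holds for unit weights. It even holds for the total length of randomized, adaptive queries to an arbitrary oracle. Under a nonuniform, nondeterministic version of the Exponential Time Hypothesis, we also exclude size $2^{O((b+c)^{1-\delta})}$ for some constant $\alpha>1$. For unit weights, the algorithm of [1] gives size $2^{O(c)}$, so this is nearly tight.

In Section 4, we reduce HCPP(l) to a chain of small TSP instances. In Section 5, we use this to answer (b). HCPP(l) has a $(1+\varepsilon)$-approximate compression of size $k\log(2k)\cdot\mathrm{poly}((b+c)/\varepsilon)$. It also has a $(1+\varepsilon)$-approximate Turing kernel with queries of total length $k\cdot\mathrm{poly}((b+c)/\varepsilon)$. Moreover, HCPP(l) and metric TSP have the same approximation threshold, so the factor in our lower bound is optimal up to the unknown threshold of TSP.

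In Section 6, we show that the difficulty lies in recovering the tour: the optimal weight can be estimated using randomized queries of total length $\mathrm{poly}((b+c)/\varepsilon)$.

This last result affects the choice of method. The usual lower bounds for lossy kernels use gap cross-compositions [16] (see also [22]), which argue about the optimal value alone. We exploit the solution-lifting algorithm instead. The closest earlier work is Drucker's nondeterministic direct product theorem for SAT solvers [6]. From it, we take the idea of conditioning on a solver's success and then counting nondeterministically. We need a version for promise problems in which only a small fraction of the instances gets solved, and we prove this version directly.

## 2. Preliminaries

**Graphs.** Let $n=|V|$. By $G_i$, we denote the graph formed by $E_1\cup\dots\cup E_i$, and by $\mathrm{dist}_i$ its distance function. A feasible solution to HCPP(l) is a *tour*, and OPT is the minimum weight of a tour. We only consider feasible instances, so every $G_i$ is connected and $\omega(E)\le\mathrm{OPT}$.

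A vertex is *imbalanced* if its degree is odd. A connected multigraph has an Euler walk between two of its vertices $a$ and $z$ if and only if its set of imbalanced vertices is $\{a\}\triangle\{z\}$. A *trail* is a walk without repeated edges.

**TSP.** An instance of *$s$-$t$-TSP* consists of a finite set $X$ of points, a metric $d$ on $X$ (zero distances are allowed), and points $s,t\in X$. A solution is a sequence from $s$ to $t$ that lists every other point once. Its weight is the sum of the distances between consecutive points. The case $s=t$ is metric TSP. Any $s$-$t$-walk through all points can be shortcut to a solution, and doubling a minimum spanning tree gives a 2-approximation. Rounding all distances between distinct points up to positive multiples of some $\Delta>0$ preserves the triangle inequality.

In *$\rho$-Gap-TSP*, one is given a metric TSP instance and a number $L>0$, and has to distinguish optimum at most $L$ from optimum greater than $\rho L$. This is NP-hard for all $\rho<123/122$ [13], and in fact for all $\rho<111/110$ [18].

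**Lossy data reduction.** An *$\alpha$-approximate compression* [16] consists of two polynomial-time algorithms. The first maps the input to an instance of some optimization problem with polynomially long solutions. The bit length of this instance is the *size* of the compression. For every $\beta\ge1$, the second algorithm lifts any $\beta$-approximate solution for this instance to an $\alpha\beta$-approximate solution for the input.

If both problems are the same, one speaks of a *kernel*. A *polynomial-size approximate kernelization scheme* gives, for each fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate kernel of size polynomial in the parameter. An *$\alpha$-approximate Turing kernel* [11] may request $\beta$-approximate solutions for several small instances.

Our lower bound holds in the following more general model, which is in the spirit of [3, 9].

**Definition 2.1.** An *$\alpha$-approximate protocol of volume $\ell$* is a randomized polynomial-time algorithm with access to an oracle, which is an arbitrary fixed function from nonempty bit strings to bit strings. The lengths of the answers count towards the running time. In every run, the queries have total length at most $\ell$. With probability at least $1/2$, the output is an $\alpha$-approximate solution.

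Every $\alpha$-approximate kernel or compression of size $\ell$ yields such a protocol: let the oracle return a fixed optimal solution.

**Tools.** A *nondeterministic circuit* accepts an input if some assignment to its auxiliary inputs makes it output 1. The set lower bound protocol of Goldwasser and Sipser, after amplification and fixing the verifier's coins, gives the following.

**Proposition 2.2** ([10]). Fix $\xi\in(0,1)$. For every Boolean circuit $B(x,r)$ and every $\theta>0$, there is a nondeterministic circuit of size polynomial in that of $B$ that accepts each $x$ with $\Pr_r[B(x,r)=1]\ge\theta$ and rejects each $x$ with $\Pr_r[B(x,r)=1]\le(1-\xi)\theta$.

**Proposition 2.3** (Dvoretzky–Kiefer–Wolfowitz inequality [17]). Take $M$ independent samples of a real random variable. With probability at least $1-2e^{-2M\xi^2}$, the empirical distribution function is everywhere within $\xi$ of the true one.

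We also use two standard properties of the relative entropy KL, taken with natural logarithms. If $P=P_1\times\dots\times P_h$ and $Q$ has marginals $Q_j$, then $\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)$. By Pinsker's inequality, $|P_j(Z)-Q_j(Z)|\le\sqrt{\mathrm{KL}(Q_j\|P_j)/2}$ for every set $Z$.

## 3. Hardness of lossy kernelization for HCPP(l)

**Theorem 3.1.** There is a constant $\alpha_0>1$ such that the following hold for each $\delta\in(0,1)$, even if all edges have weight one.

(i) Let $1\le\alpha<\rho$ be constants such that $\rho$-Gap-TSP is NP-hard. Then HCPP(l) has no $\alpha$-approximate protocol of volume $k^{1-\delta}\cdot\mathrm{poly}(\mu)$ unless NP ⊆ coNP/poly.

(ii) HCPP(l) has no $\alpha_0$-approximate protocol of volume $k^{1-\delta}\cdot2^{O((b+c)^{1-\delta})}$ unless the unsatisfiable 3-CNF formulas with $m$ clauses are recognized by nondeterministic circuits of size $2^{o(m)}$.

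**Corollary 3.2.** Unless NP ⊆ coNP/poly, HCPP(l) has no polynomial-size approximate kernelization scheme for any of the parameters $c$, $b+c$, and $\mu$.

To prove Theorem 3.1, we pack many TSP instances into one HCPP(l) instance. The postman has to traverse all edges that represent a metric, which may cost far more than the salesman's route. We make this cost negligible by having him repeat the route many times.

**Construction 3.3.** Let $q\ge2$ be an integer. For $j\in\{1,\dots,h\}$, let $(X_j,d_j,s_j,t_j)$ be an $s$-$t$-TSP instance with $p\ge2$ points, positive integer distances, and optimum $\mathrm{OPT}_j$. Put $R:=2qp^2$. For each $j$, create the following classes of unit-weight edges.

- The class $K_j$ joins each two points $x,y\in X_j$ by a new path with $q\cdot d_j(x,y)$ edges.
- For $r\in\{0,\dots,R\}$, the class $A_j^r$ is a single edge to a new leaf. It is attached to $s_j$ if $r$ is even and to $t_j$ if $r$ is odd.
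- For $r\in\{1,\dots,R\}$, the class $B_j^r$ joins each point of $X_j$ to its own new leaf.

Identify $s_1,\dots,s_h$ into one vertex. Order the classes first by $j$ and, for each $j$, as
$$K_j,\ A_j^0,\ B_j^1,\ A_j^1,\ B_j^2,\ \dots,\ B_j^R,\ A_j^R .$$

**Observation 3.4.** The resulting instance has $k=h(2R+2)$, $b\le2p$, and $c\le p$. If all distances are at most $D$, then $\mu\le qp^2D$.

**Lemma 3.5.** From any $\beta$-approximate tour for this instance, one can compute in polynomial time solutions $T_1,\dots,T_h$ for the given instances such that
$$\sum_j d_j(T_j)\le\beta\,(1+8/q)\sum_j\mathrm{OPT}_j .$$

*Proof.* We first describe a cheap tour. For each $j$ in turn, start at $s_j$ and follow an Euler tour of the doubled class $K_j$. No distance in $X_j$ exceeds $\mathrm{OPT}_j$, so this costs at most $qp^2\,\mathrm{OPT}_j\le R\cdot\mathrm{OPT}_j$.

Then follow an optimal solution $R$ times, alternately forwards and backwards, and cover the classes $A_j^r$ and $B_j^r$ by detours to their leaves. Since $R$ is even, this ends at $s_j$. The detours cost
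$$2(Rp+R+1)\le R(2p+3)\le7R(p-1)\le7R\cdot\mathrm{OPT}_j .$$
Hence $\mathrm{OPT}\le R(q+8)\sum_j\mathrm{OPT}_j$.

Now let $W$ be any tour. For $r\ge1$, consider the part of $W$ that begins with the first traversal of $A_j^{r-1}$ and ends just before the first traversal of $A_j^r$. It leads from $s_j$ to $t_j$ or vice versa. It covers $B_j^r$ and hence visits all of $X_j$.

In the constructed graph, points $x,y\in X_j$ have distance $q\cdot d_j(x,y)$. Thus, shortcutting this part, and reversing it if necessary, gives a solution whose weight is at most $1/q$ times the weight of the part. Let $T_j$ be the best of these $R$ solutions. The parts for different pairs $(j,r)$ do not overlap, so
$$Rq\sum_jd_j(T_j)\le\omega(W)\le\beta R(q+8)\sum_j\mathrm{OPT}_j. \qquad∎$$

If almost all given instances are yes-instances of Gap-TSP, then a good tour reveals short routes for a constant fraction of them. A protocol of small volume has few possible query sequences. The next proposition turns these two facts into certificates for the *no*-instances. We say that a circuit with $h$ output bits *marks* position $j$ if its $j$-th output is 1.

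**Proposition 3.6.** For each $\gamma\in(0,1)$, there is a $\kappa>0$ with the following property. Let $Y,N\subseteq\{0,1\}^\nu$ be disjoint. Let $\mathcal F$ be a set of circuits $(\{0,1\}^\nu)^h\to\{0,1\}^h$, each of size at most $S$, with $2|\mathcal F|\le e^{\kappa h}$. Assume that, for each tuple in $(Y\cup N)^h$,

(i) no circuit in $\mathcal F$ marks a position that holds an element of $N$, and

(ii) if at most $\gamma h$ positions hold elements of $N$, then some circuit in $\mathcal F$ marks at least $\gamma h$ positions.

Then some nondeterministic circuit of size $\mathrm{poly}(S,h,\nu)$ accepts all of $N$ and rejects all of $Y$. The polynomial depends only on $\gamma$.

We first derive Theorem 3.1 and then prove Proposition 3.6.

### A protocol of small volume yields few circuits

*Proof of Theorem 3.1.* Let $1\le\alpha<\rho$, and assume that there is an $\alpha$-approximate protocol with one of the two volumes in the theorem. We build nondeterministic circuits that accept the no-instances and reject the yes-instances of $\rho$-Gap-TSP on $p\ge2$ points.

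*Step 1: normalization.* Fix an integer $\lambda$ such that $\rho':=\rho\lambda/(\lambda+1)>\alpha$, and put $L':=(\lambda+1)p$. Given an instance with bound $L$, round its distances up to positive multiples of $L/(\lambda p)$ and divide them by this number. Yes-instances now have optimum at most $L'$, and no-instances have optimum greater than $\rho'L'$.

If the 2-approximation returns a solution of weight greater than $2L'$, we can safely accept. It remains to separate two sets of instances with positive integer distances:
$$Y:=\{\text{optimum}\le L'\},\qquad N:=\{\rho'L'<\text{optimum}\le2L'\}.$$
Their distances are at most $L'$, so they can be encoded using $\nu=O(p^2\log p)$ bits.

*Step 2: the circuits.* Fix constants $q\ge2$ and $\gamma\in(0,1)$ with
$$\alpha(1+8/q)(1+\gamma)\le(1-\gamma)\rho'. \tag{1}$$
We apply Construction 3.3 to tuples in $(Y\cup N)^h$, where $h$ is chosen in Step 3. Let $\ell$ be the maximum total query length of the protocol on the resulting instances.

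There are at most $2^{h\nu}$ tuples, and the protocol succeeds on each with probability at least $1/2$. By the union bound, there are $h\nu+1$ random strings such that, on each tuple, at least one of them leads to success. There are at most $4^\ell$ sequences of nonempty queries of total length at most $\ell$, and each sequence determines the oracle's answers.

For each of these random strings and each query sequence that occurs on some tuple, create a circuit that does the following:

1. It applies Construction 3.3 to its input.
2. It simulates the protocol, up to its time bound, with the random string and the answers hard-wired.
3. If the output is not a tour, it marks nothing. Otherwise, it computes $T_1,\dots,T_h$ as in Lemma 3.5 and marks each $j$ with $d_j(T_j)\le\rho'L'$.

This gives a set $\mathcal F$ of at most $(h\nu+1)4^\ell$ circuits of size $\mathrm{poly}(h,p)$. It satisfies Proposition 3.6(i), since every mark is backed by a short route.

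To verify Proposition 3.6(ii), take a tuple with at most $\gamma h$ entries from $N$. Then $\sum_j\mathrm{OPT}_j\le(1+\gamma)hL'$. Some circuit in $\mathcal F$ reproduces a successful run on this tuple. By Lemma 3.5 and (1), its solutions satisfy $\sum_jd_j(T_j)\le(1-\gamma)h\rho'L'$. Hence it leaves at most $(1-\gamma)h$ positions unmarked.

*Step 3: the choice of $h$.* By Observation 3.4, we have $k=O(hp^2)$, $\mu=O(p^3)$, and $b+c\le3p$. Thus $\ell\le h^{1-\delta}f(p)$ for some $f(p)\ge p$. Here, $f(p)=\mathrm{poly}(p)$ in case (i) of the theorem and $f(p)=2^{O(p^{1-\delta})}$ in case (ii).

Let $h:=\lceil(Cf(p))^{1/\delta}\rceil$ for a large constant $C$. Then $\ell\le h/C$ and $\ln(h\nu+1)=O(\log h)$, so $2|\mathcal F|\le e^{\kappa h}$. Proposition 3.6 gives a nondeterministic circuit of size $\mathrm{poly}(f(p))$ that accepts $N$ and rejects $Y$.

In case (i), this size is polynomial. The NP-hardness of $\rho$-Gap-TSP yields coNP ⊆ NP/poly, which is equivalent to NP ⊆ coNP/poly.

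For case (ii), we use that, for some constant $\rho_0>1$, 3-SAT with $m$ clauses reduces in polynomial time to $\rho_0$-Gap-TSP with $p=m\cdot\mathrm{polylog}(m)$ points. This is Dinur's quasilinear-size PCP theorem [4] followed by the linear-size reductions of Papadimitriou and Yannakakis [19, 20]. Take any $\alpha_0\in(1,\rho_0)$. The resulting circuits have size $2^{O(p^{1-\delta})}=2^{o(m)}$. ∎

For unit weights, Theorem 3.1(ii) is nearly tight. If $n\ge2^c$, then the algorithm of [1, Theorem 6.1] runs in polynomial time. Otherwise, the whole instance is a query of length $2^{O(c)}$.

### Few circuits yield certificates for no-instances

It remains to prove Proposition 3.6. We may assume that $Y$ and $N$ are nonempty. Decreasing $\gamma$ only weakens assumption (ii), so let $1/\gamma$ be a power of two. Put $\kappa:=\gamma^7/2^{22}$.

We first separate $N$ from $Y$ on average. As in Drucker's work [6, 7], we replace arbitrary distributions by small samples and finish with the minimax theorem.

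**Lemma 3.7.** For all distributions $D_Y$ on $Y$ and $D_N$ on $N$, there is a nondeterministic circuit $A$ of size $\mathrm{poly}(S,h,\nu)$ with
$$\Pr_{x\sim D_N}[A\text{ accepts }x]-\Pr_{x\sim D_Y}[A\text{ accepts }x]\ge\gamma/16 .$$

*Proof.* *Step 1: sampling.* For each position $j$, draw a list $Y_j$ of $M$ samples from $D_Y$ and a list $N_j$ of $M$ samples from $D_N$, all independently. Let $P_j$ be the distribution that returns a uniform entry of $N_j$ with probability $\gamma/8$ and a uniform entry of $Y_j$ otherwise.

For a circuit $C\in\mathcal F$, a position $j$, and $x\in\{0,1\}^\nu$, put $x$ into position $j$ and fill each position $i\ne j$ independently from $P_i$. Define
$$F_{C,j}(x):=\Pr[\,C\text{ marks at least }\gamma h\text{ positions, but not position }j\,].$$

The function $F_{C,j}$ does not depend on $Y_j$ or $N_j$. Conditioned on the other lists, we can therefore apply Proposition 2.3, with $\xi=\gamma/64$, to its values on $Y_j$ and to its values on $N_j$. There are $2h|\mathcal F|\le he^{\kappa h}$ such applications. By the union bound, for a suitable power of two $M=O(h)$, we can fix all lists so that:

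(∗) For all $C$, $j$, and $\theta$, the fraction of entries $x$ of $Y_j$ with $F_{C,j}(x)\le\theta$ is within $\gamma/64$ of $\Pr_{x\sim D_Y}[F_{C,j}(x)\le\theta]$. The same holds for $N_j$ and $D_N$.

*Step 2: choosing a circuit and a position.* Let $P:=P_1\times\dots\times P_h$. By Markov's inequality, a tuple drawn from $P$ has at most $\gamma h$ entries from $N$ with probability at least $7/8$. By assumption (ii), there is thus a circuit $C\in\mathcal F$ that marks at least $\gamma h$ positions with probability
$$\pi\ge\frac1{2|\mathcal F|}\ge e^{-\kappa h}.$$
Let $Q$ be $P$ conditioned on this event. Then $\sum_j\mathrm{KL}(Q_j\|P_j)\le\mathrm{KL}(Q\|P)=\ln(1/\pi)\le\kappa h$.

Under $Q$, the circuit $C$ always marks at least $\gamma h$ positions. Hence at least $\gamma h/2$ positions are each marked with probability at least $\gamma/2$. One of them, say $j$, satisfies $\mathrm{KL}(Q_j\|P_j)\le2\kappa/\gamma$. Pinsker's inequality gives
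$$P_j(Z)-Q_j(Z)\le\sqrt{\kappa/\gamma}=\gamma^3/2^{11}\quad\text{for every set }Z. \tag{2}$$
Write $F:=F_{C,j}$.

*Step 3: $F$ is large on almost all no-instances.* By assumption (i), position $j$ is not marked when it holds some $x\in N$. Thus $Q_j(x)=P_j(x)F(x)/\pi$ for all $x\in N$.

Let $Z:=\{x\in N\mid F(x)\le(1-\gamma/8)\pi\}$, and let $\zeta$ be the fraction of entries of $N_j$ that lie in $Z$. Then
$$P_j(Z)-Q_j(Z)\ge\frac\gamma8P_j(Z)=\frac{\gamma^2}{64}\,\zeta .$$
By (2), $\zeta\le\gamma/32$. By (∗),
$$\Pr_{x\sim D_N}[F(x)>(1-\gamma/8)\pi]\ge1-3\gamma/64. \tag{3}$$

*Step 4: $F$ is small on some yes-instances.* By the choice of $j$,
$$\mathbb E_{x\sim P_j}[F(x)]=\pi\cdot\Pr_Q[j\text{ is not marked}]\le(1-\gamma/2)\pi .$$
By Markov's inequality, the probability under $P_j$ that $F(x)>(1-\gamma/4)\pi$ is at most
$$\frac{1-\gamma/2}{1-\gamma/4}\le1-\gamma/4 .$$
The complementary event has probability at least $\gamma/4$, of which $N_j$ contributes at most $\gamma/8$. So it contains at least a $\gamma/8$ fraction of the entries of $Y_j$. By (∗),
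$$\Pr_{x\sim D_Y}[F(x)\le(1-\gamma/4)\pi]\ge7\gamma/64. \tag{4}$$

*Step 5: counting.* With the lists hard-wired, $F(x)$ is the acceptance probability of a circuit of size $\mathrm{poly}(S,h,\nu)$ that uses uniform random bits. Proposition 2.2 gives a nondeterministic circuit $A$ that accepts $x$ if $F(x)>(1-\gamma/8)\pi$ and rejects $x$ if $F(x)\le(1-\gamma/4)\pi$. By (3) and (4), its acceptance probability under $D_N$ exceeds that under $D_Y$ by at least $7\gamma/64-3\gamma/64=\gamma/16$. ∎

*Proof of Proposition 3.6.* Consider the following finite zero-sum game. One player picks a nondeterministic circuit $A$ within the size bound of Lemma 3.7. The other picks a pair $(y,z)\in Y\times N$. The first player receives $A(z)-A(y)$, where $A(x)\in\{0,1\}$ indicates acceptance.

By Lemma 3.7, applied to the marginals, every mixed strategy of the second player has a reply with payoff at least $\gamma/16$. By the minimax theorem, there is a distribution on circuits with $\mathbb E[A(z)]-\mathbb E[A(y)]\ge\gamma/16$ for all pairs $(y,z)$. Let $\theta:=\min_{z\in N}\mathbb E[A(z)]$.

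By Hoeffding's inequality and the union bound, there is a list of $O(\nu/\gamma^2)$ circuits whose average is within $\gamma/40$ of $\mathbb E[A(x)]$ for every $x\in\{0,1\}^\nu$. The final circuit guesses accepting assignments for at least a $\theta-\gamma/32$ fraction of this list. They exist for each element of $N$ and for no element of $Y$. ∎

**Remark 3.8.** The argument is not specific to routing. Independent Set parameterized by treewidth has polynomial $(1+\varepsilon)$-approximate Turing kernels [11]. Yet it has no polynomial $\alpha$-approximate kernel for any constant $\alpha$, unless NP ⊆ coNP/poly.

Indeed, it is NP-hard to distinguish $p$-vertex graphs with independence number exactly $L$ from those with independence number less than $L/(4\alpha)$ [4, 8]. Take the disjoint union of $h$ such graphs, which has treewidth less than $p$. Mark the graphs that contain at least $L/(4\alpha)$ vertices of the lifted independent set. Let $\gamma:=1/(4\alpha)$. If there are at most $\gamma h$ no-instances, then an $\alpha$-approximate solution has at least $3\gamma hL$ vertices, so at least $\gamma h$ graphs are marked. Proposition 3.6 applies as above.

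## 4. Relation between HCPP(l) and the Travelling Salesman

To show that Theorem 3.1 is tight, we reduce HCPP(l) to the following problem. Indices of layers are cyclic, so $k+1$ stands for $1$.

**Problem 4.1** (Layered TSP).

*Input:* For each $i\in\{1,\dots,k\}$, a metric space $(X_i,d_i)$, a nonempty set $U_i\subseteq X_i$ of *ports*, and nonnegative transition costs $\tau_i$ on $U_i\times U_{i+1}$.

*Find:* Ports $a_i,z_i\in U_i$ and solutions $T_i$ to the $s$-$t$-TSP instances $(X_i,d_i,a_i,z_i)$ that minimize $\sum_i\bigl(d_i(T_i)+\tau_i(z_i,a_{i+1})\bigr)$.

The reduction combines three known ideas. Dror et al. [5] split a tour into one walk per class; see also [1, Section 4]. Van Bevern et al. [2] move connections to a few representative vertices. Li et al. [15], following Lampis [14], enforce the traversal of an edge by subdividing it.

**Construction 4.2.** Take an HCPP(l) instance and an integer $q\ge3$. For each class $E_i$, do the following.

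1. Decompose $E_i$ into at most $b/2+c\le b+c$ trails. Put $\sigma_i:=\omega(E_i)/(q(b+c))$.
2. Cut each trail into *segments*: repeatedly remove the longest prefix of weight at most $\sigma_i$ or, if this prefix has no edges, the first edge. Let $U_i$ be the set of end vertices of segments.
3. Let $H_i$ be the complete graph on $U_i$ with weights $\mathrm{dist}_i$. For each segment $S$, add to $H_i$ a *proxy*, which is a new path between the ends of $S$ with $q$ edges of weight $\omega(S)/q$ each. If the ends coincide, the proxy is a cycle.
4. Let $X_i$ be the vertex set of $H_i$ and let $d_i$ be its distance function.

Finally, let $\tau_i:=\mathrm{dist}_{i+1}$ for $i<k$ and $\tau_k:=\mathrm{dist}_k$. By $\Phi$, we denote the optimum of the resulting Layered TSP instance.

Any two consecutive segments of a trail together weigh more than $\sigma_i$. Hence each class has at most $(2q+1)(b+c)$ segments. Also, no proxy is shorter than the distance between its ends in $G_i$. This gives the following.

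**Observation 4.3.** We have $|U_i|=O(q(b+c))$ and $|X_i|=O(q^2(b+c))$. On $U_i$, the metrics $d_i$ and $\mathrm{dist}_i$ agree. All distances and transition costs are at most $2\omega(E)$.

**Lemma 4.4.**

(i) $\Phi\le(1+4/q)\,\mathrm{OPT}$.

(ii) Any Layered TSP solution of weight $w$ can be turned in polynomial time into a tour of weight at most $w+2\,\mathrm{OPT}/q$.

*Proof.* (i) Take an optimal tour. Let $W_i$ be its part from the first use of an edge of $E_i$ until the moment when $E_i$ is covered. Then $W_i$ is a walk in $G_i$ between two vertices $a_i$ and $z_i$ incident to $E_i$, and
$$\sum_i\bigl(\omega(W_i)+\tau_i(z_i,a_{i+1})\bigr)\le\mathrm{OPT}.$$

Fix $i$. Each vertex on a trail of $E_i$ can be joined to an end of one of that trail's segments by a walk in $E_i$ of weight at most $\sigma_i$. We call this possibly empty walk a *link*. We call the first traversal of each edge of $E_i$ on $W_i$ a *service*.

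In the edge multiset of $W_i$, replace the services by the proxies. This changes neither the weight nor the set of imbalanced vertices. The proxies of each single trail form a connected graph, but different trails may have become disconnected from each other.

To reconnect them, order the trails by their first service. For each trail except the first, consider its first service and the service preceding it on $W_i$, which belongs to an earlier trail. The part of $W_i$ between these two services is still present in the multiset. It leads from a vertex of the earlier trail to a vertex of the current trail. For each of these two vertices, add two copies of its link in the respective trail. By induction, all proxies now lie in one connected component.

Finally, add one copy of a link from $a_i$ to a port $a_i'$, and one copy of a link from $z_i$ to a port $z_i'$. The component containing the proxies now has an Euler walk from $a_i'$ to $z_i'$, which visits all of $X_i$. Its maximal subwalks in $G_i$ begin and end at ports, so they can be replaced by edges of $H_i$, or dropped if they are closed.

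Shortcutting gives a solution for $(X_i,d_i,a_i',z_i')$ of weight at most
$$\omega(W_i)+\bigl(4(b+c-1)+2\bigr)\sigma_i .$$
Moving $a_i$ and $z_i$ to ports increases the transition costs by at most $2\sigma_i$. In total, class $i$ contributes an increase of at most $4(b+c)\sigma_i=4\omega(E_i)/q$. Summing over $i$ proves (i).

(ii) Expand $T_i$ to a walk in $H_i$ from $a_i$ to $z_i$. It misses at most one edge of each proxy, since it could not reach the vertices between two missed edges. Add two copies of each missed proxy edge, at a cost of at most $2\omega(E_i)/q$.

The inner vertices of proxies have even degree in the resulting multigraph. Hence the edges of one proxy have positive multiplicities of equal parity. Replace each proxy by one copy of its segment if this parity is odd, and by two copies otherwise. Replace all other edges by shortest paths in $G_i$. These replacements do not increase the weight.

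The result is a connected multigraph on edges of $G_i$ that contains $E_i$ and whose set of imbalanced vertices is $\{a_i\}\triangle\{z_i\}$. Take an Euler walk from $a_i$ to $z_i$. Joining these $k$ walks by shortest paths that realize the transition costs gives a tour. Its weight is at most $w+2\omega(E)/q$. ∎

## 5. Matching upper bounds for HCPP(l)

We now show that the exponent of $k$ in Theorem 3.1(i) cannot be raised to 1.

**Theorem 5.1.** For each $\varepsilon\in(0,1]$, HCPP(l) has

(i) a $(1+\varepsilon)$-approximate compression into Layered TSP of size
$$O\!\left(k\cdot\frac{(b+c)^2}{\varepsilon^4}\cdot\log\frac{2k(b+c)}{\varepsilon}\right),$$

(ii) a $(1+\varepsilon)$-approximate Turing kernel that makes $O(k(b+c)^2/\varepsilon^2)$ nonadaptive queries, each a unit-weight HCPP(l) instance of size $\mathrm{poly}((b+c)/\varepsilon)$.

*Proof.* We may assume $\omega(E)>0$, since otherwise every tour is optimal. Apply Construction 4.2 with a sufficiently large $q=O(1/\varepsilon)$.

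(i) The weight of a Layered TSP solution is a sum of at most $\Lambda:=\sum_i(|X_i|+1)$ terms. Round all distances and transition costs up to multiples of $\omega(E)/(q\Lambda)$. This increases the weight of each solution by at most $\mathrm{OPT}/q$.

After scaling, the instance consists of $O(kq^4(b+c)^2)$ integers of value at most $2q\Lambda$, by Observation 4.3. By Lemma 4.4, each $\beta$-approximate solution lifts to a tour of weight at most $\beta(1+7/q)\,\mathrm{OPT}$.

(ii) Let $D_i$ be the largest distance in $(X_i,d_i)$. If $D_i=0$, then all solutions in this layer are optimal. Otherwise, round $d_i$ up to positive multiples of $D_i/(q|X_i|)$. Each solution has at most $|X_i|$ steps and weight at least $D_i$, so its weight grows by a factor of at most $1+1/q$. After scaling, the distances are integers between $1$ and $q|X_i|$.

For each layer $i$ and each pair $a,z\in U_i$, apply Construction 3.3 with $h=1$ to the rounded instance with ends $a$ and $z$, and query the result. Observations 3.4 and 4.3 bound the number and the size of the queries.

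By Lemma 3.5, $\beta$-approximate answers give $\beta(1+8/q)(1+1/q)$-approximate solutions for all instances $(X_i,d_i,a,z)$. The cheapest way of combining them is found by one shortest-path computation in an acyclic layered graph for each choice of $a_1$. By Lemma 4.4, we get a tour of weight at most $\beta(1+O(1/q))\,\mathrm{OPT}$. ∎

Next, we show that the reference to TSP in Theorem 3.1(i) is unavoidable.

**Theorem 5.2.** Let $\alpha>1$ and $\varepsilon>0$ be constants. If one of metric TSP and HCPP(l) is $\alpha$-approximable in polynomial time, then the other is $(\alpha+\varepsilon)$-approximable in polynomial time.

*Proof.* Traub, Vygen, and Zenklusen [21] showed that an $\alpha$-approximation for metric TSP gives an $(\alpha+\varepsilon')$-approximation for $s$-$t$-TSP, for every fixed $\varepsilon'>0$. Use it on the instances $(X_i,d_i,a,z)$ in the proof of Theorem 5.1(ii), in place of the queries.

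Conversely, round a metric TSP instance as in that proof. Then apply Construction 3.3 with $h=1$ and Lemma 3.5. ∎

For RPP, the analogue of the first implication is due to Li et al. [15]. By [12], Theorem 5.2 makes HCPP(l) approximable within a factor smaller than $3/2$.

An approximation algorithm is a protocol of volume zero. Thus, above the approximability of TSP, no queries are needed at all. Below any NP-hard gap of TSP, not even volume $k^{1-\delta}\cdot\mathrm{poly}(\mu)$ suffices, unless NP ⊆ coNP/poly.

## 6. Estimating the optimal weight

The dependence on $k$ disappears if one only asks for the weight of a tour. Hence any proof of Theorem 3.1 has to use that the protocol outputs a tour.

**Theorem 6.1.** For each $\varepsilon\in(0,1]$, there is a randomized polynomial-time algorithm that, with probability at least $3/4$, outputs a number between $(1-\varepsilon)\,\mathrm{OPT}$ and $(1+\varepsilon)\,\mathrm{OPT}$. It makes nonadaptive queries of total length $\mathrm{poly}((b+c)/\varepsilon)$ to an exact HCPP(l) oracle.

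*Proof.* Apply Construction 4.2 with a sufficiently large $q=O(1/\varepsilon)$. If $k\le q$, then Theorem 5.1(ii) suffices, so let $k>q$. By Lemma 4.4, it is enough to estimate $\Phi$ up to a factor of $1\pm O(1/q)$.

Again, let $D_i$ be the largest distance in $(X_i,d_i)$. Since $\sum_iD_i\le\Phi$, the residue class $J$ of indices modulo $q$ that minimizes $\sum_{i\in J}D_i$ satisfies $\sum_{i\in J}D_i\le\Phi/q$.

For each $i\in J$, prescribe an arbitrary port as $z_i$. By Observation 4.3, this increases the cost of layer $i$ and that of the following transition by at most $D_i$ each. So the restricted optimum $\Phi'$ satisfies $\Phi\le\Phi'\le(1+2/q)\Phi$.

The prescribed ports cut the cyclic sequence of layers into independent *blocks* of fewer than $2q$ layers each. Thus $\Phi'=\sum_B\Phi_B$, where $\Phi_B$ is the optimum of block $B$, including the transition into its first layer. Using the 2-approximation for $s$-$t$-TSP and shortest paths, compute numbers $w_B\in[\Phi_B,2\Phi_B]$. Let $w:=\sum_Bw_B$. If $w=0$, output $0$.

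Otherwise, draw a block $B$ with probability $w_B/w$. The random variable $w\Phi_B/w_B$ has mean $\Phi'$ and lies in $[w/2,w]$, so its variance is at most $w^2/16$. By Chebyshev's inequality, with probability at least $3/4$, the average of $q^2$ independent draws is within $w/(2q)\le\Phi'/q$ of $\Phi'$.

For each drawn block, the queries in the proof of Theorem 5.1(ii) determine $\Phi_B$ up to a factor of $1+O(1/q)$. This involves fewer than $2q^3$ layers in total. ∎

## 7. Conclusion

Unless NP ⊆ coNP/poly, lossy kernelization for RPP does not carry over to HCPP(l) for the parameters $c$ and $b+c$. It does carry over as a Turing kernel, and as a compression whose size is almost linear in the number of classes. Under the same assumption, the exponent of $k$ is optimal for both.

Two questions remain. First, Theorem 5.1(i) compresses into Layered TSP rather than into HCPP(l) itself. Is there a polynomial-size approximate kernelization scheme for the parameter $b+c+k$? The obstacle is that every edge kept to preserve a distance must also be traversed.

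Second, some kernelization lower bounds have recently been derived from NP ≠ coNP alone [22]. Our proof hard-wires samples and oracle answers into circuits. Does Corollary 3.2 hold under this weaker assumption?
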